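\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\MoM}{\operatorname{MoM}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\whs}{\widehat h^\star}
\newcommand{\hp}{\widehat p}
\newcommand{\hu}{\widehat u}
\newcommand{\hv}{\widehat v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from Label Proportions with General Loss Functions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Applebaum, Dick, Gentile, Kaplan and Koren for Learning from Label Proportions (LLP), with the same algorithm, assumptions and bound. Their bag-level estimator is an affine function of a three-dimensional random vector, and the estimated centering constants enter only through its coefficients. One median argument controls all such functions at once, so neither the bias nor the variance of the estimator has to be computed. The proof also shows that the algorithm needs no sample splitting, and it extends to fast rates and to multi-class labels.
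\end{abstract}

\section{Introduction}

In Learning from Label Proportions (LLP), training examples arrive in groups called \emph{bags}. The learner sees every feature vector but only the average label of each bag, and must still predict individual labels. The problem arises in online advertising, where conversions are reported in aggregate to protect privacy.

\citet{adgkk} proved that, with random bags of size $k$, about $k/\beta^2$ examples suffice for regret $\beta$ under any binary loss with finite second moments. Their estimator multiplies a centered label proportion by a centered sum of loss differences. The centers are unknown and must be estimated, and most of the analysis goes into the effect of this substitution. We replace that part of the analysis by a one-line identity.

\medskip\noindent\textbf{Related work.}
For bounded losses, \citet{easy} obtained sample complexity of order $k^2/\beta^2$. Fast rates were given by \citet{li}, and \citet{nearly} used centering to reach a nearly optimal dependence on $k$ for square loss. The result we reprove is Theorem~3.2 of \citet{adgkk}, whose algorithm is a median-of-means tournament in the style of \citet{tour}. We know of no proof other than the original.

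The closest later work is that of \citet{hidden}, who study a more general model. They make explicit the reduction to covariance estimation that we use in \eqref{e:reg}, and they center without splitting the sample. Their Theorem~4 concerns empirical risk minimization with bounded Lipschitz losses and rests on a uniform Hanson--Wright inequality. It does not cover losses with only two moments.

Our tools are classical. Lemma~\ref{l:bag} uses the orthogonal decomposition of \citet{h48}. Lemma~\ref{l:mom} is the observation that most group averages of a random vector lie in a small ball, which underlies vector versions of median-of-means \citep{ny,minsker,hs}.

\medskip\noindent\textbf{Contributions.}
The original proof \citep[Appendices B.1--B.2]{adgkk} makes three calculations. It bounds the variance of an ideal estimator with known centers, by conditioning on the features and enumerating fourth-order terms. It then conditions on two held-out samples and computes the bias of the actual estimator. Finally, it repeats the variance calculation with the estimated centers.

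We reduce the first calculation to a count of uncorrelated terms, and remove the other two by means of the identity \eqref{e:affine}. The complete proof is in Appendices~\ref{a:bag} and~\ref{a:main}, and its only probabilistic inputs are the inequalities of Markov and Hoeffding. The remaining material is not needed for the main theorem. It recovers the other sample complexity bounds of \citet{adgkk}, and gives a fast rate for full histogram multi-class labels, a case they left open.

\section{Preliminaries and Notation}

Let $(x,y)$ be drawn from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and put $p=\E y$. Let $\cH$ be a finite class of functions $h:\mathcal X\to[0,1]$, with $|\cH|\ge2$ to avoid trivialities. Every nonnegative loss on binary labels has the form
\[
\ell(a,y)=f_1(a)+yf_2(a).
\]
The population loss is $\cL(h)=\E\,\ell(h(x),y)$. We fix a minimizer $\whs$ of $\cL$ over $\cH$, and define the regret $\Reg(h)=\cL(h)-\cL(\whs)$.

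The Euclidean norm is written $\|\cdot\|$. We use the inequality of \citet{h63} in the following form: the average of $N$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $e^{-2Nt^2}$, and likewise for the lower tail.

\subsection{The Learning from Label Proportions problem}

An i.i.d.\ sample of size $n$ is divided, independently of its values, into bags of size $k$. From bag $j$ the learner receives $x_{j,1},\dots,x_{j,k}$ and $\alpha_j=\frac1k\sum_i y_{j,i}$. For a function $v$ on $\mathcal X$ we write $\bar v_j=\frac1k\sum_i v(x_{j,i})$, and we drop $j$ when there is only one bag. Given $\beta>0$ and $\delta\in(0,1)$, the aim is regret at most $\beta$ with probability at least $1-\delta$.

\section{Bag-level Estimators as Affine Functions}

To a pair $h_1,h_2\in\cH$ we attach the functions
\[
u=f_1\circ h_1-f_1\circ h_2,\qquad v=f_2\circ h_1-f_2\circ h_2,
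\]
and the numbers $\sigma_1^2=\Var u$, $\sigma_2^2=\Var v$ and $\mu=\E v$. Then
\begin{equation}\label{e:reg}
\cL(h_1)-\cL(h_2)=\E u+p\mu+\Cov(y,v).
\end{equation}
Only the covariance depends on how features are paired with labels. The next lemma contains all that we need to know about a bag. Proofs are collected in the appendices.

\begin{lemma}\label{l:bag}
Suppose $\E v^2<\infty$, and let $A=\sqrt k\,(\alpha-p)$ and $B=\sqrt k\,(\bar v-\mu)$. The vector $w=(AB,\,B,\,\sigma_2A)$ satisfies
\[
\E w=\bigl(\Cov(y,v),0,0\bigr),\qquad \E\|w-\E w\|^2\le\tfrac94\sigma_2^2 .
\]
\end{lemma}

The coordinate $AB$ is the random part of the ideal estimator of \citet{adgkk}. The other two coordinates account for errors in the centers. If we center at $\hp=p-s/\sqrt k$ and $\hv=\mu-t\sigma_2/\sqrt k$ instead of $p$ and $\mu$, then
\begin{equation}\label{e:affine}
k(\alpha-\hp)(\bar v-\hv)=(A+s)(B+t\sigma_2)=\ip{(1,s,t)}{w}+st\sigma_2 .
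\end{equation}
The vector $w$ does not involve $s$ or $t$. Once an average of $w$ is close to its mean, we therefore control the average of \eqref{e:affine} for all small $s$ and $t$, however they depend on the data.

\subsection{The Median of Means Tournament}

For numbers $\xi_1,\dots,\xi_N$ with $N\ge r$, divide the indices, independently of the data, into $r$ groups of size at least $\lfloor N/r\rfloor$. Then $\MoM_j\,\xi_j$ denotes the median of the $r$ group averages (for even $r$, the midpoint of the middle two). It commutes with adding a constant and with changing sign. We take\footnote{This is the value required by the proof in \citet{adgkk}, which applies the median-of-means bound at confidence $\delta/|\cH|^2$. Their main text writes $r=\lceil8\log(1/\delta)\rceil$, without this rescaling. Appendix~\ref{a:groups} shows that the theorem fails unless $r$ grows with $|\cH|$.}
\[
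r=\bigl\lceil 8\log(|\cH|^2/\delta)\bigr\rceil .
\]

The algorithm of \citet{adgkk} uses three disjoint sets $S_1,S_2,S_3$ of $m$ bags each, so that $n=3mk$. Let $\hu$ and $\hv$ be the medians of means of $u$ and $v$ over the $mk$ feature vectors in $S_1$. Let $\hp$ be the average label proportion in $S_2$, and define
\[
Q(h_1,h_2)=\hu+\hp\,\hv+\MoM_{j\in S_3}\bigl[k(\alpha_j-\hp)(\bar v_j-\hv)\bigr].
\]
The same groups serve all pairs, so $Q(h_1,h_2)=-Q(h_2,h_1)$.

\begin{quote}
\textbf{Algorithm 1.} For each pair $h_1\ne h_2$ in $\cH$, eliminate $h_1$ if $Q(h_1,h_2)>\beta/2$, and eliminate $h_2$ if $Q(h_1,h_2)<-\beta/2$. Return any survivor $\widehat h$.
\end{quote}

\begin{theorem}[{\citealp[Theorem 3.2]{adgkk}}]\label{t:main}
Suppose $f_1(h(x))$ and $f_2(h(x))$ have finite second moments for all $h\in\cH$. Let $V_1$, $V_2$ and $M$ be the maxima of $\sigma_1^2$, $\sigma_2^2$ and $\mu^2$ over the pairs $(h,\whs)$ with $h\in\cH$. If
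\begin{equation}\label{e:size}
mk\ \ge\ \frac{2400\,krV_2+96\,rV_1+6M\log(8/\delta)}{\beta^2}+8kr,
\end{equation}
then with probability at least $1-\delta$ Algorithm 1 returns a hypothesis $\widehat h$ with $\Reg(\widehat h)\le\beta$.
\end{theorem}

In the original notation, $V_i=\sigma^2_{f_i}(\cH)$ and $M=\E^2[\cH]$. With the usual convention that $\delta$ is bounded away from $1$, condition \eqref{e:size} is the original bound
\begin{equation}\label{e:bigo}
n=O\left(\frac{kV_2\log(|\cH|/\delta)}{\beta^2}+\frac{V_1\log(|\cH|/\delta)+M\log(1/\delta)}{\beta^2}+k\log\frac{|\cH|}{\delta}\right).
\end{equation}
The proof gives slightly more. It never uses the disjointness of $S_1,S_2,S_3$, so all three may be the whole sample, with $n=mk$. It also uses only that labels lie in $[0,1]$. Bags of unequal sizes are treated in Appendix~\ref{a:sizes}.

For fast rates, extend the formula $\ell(a,b)=f_1(a)+bf_2(a)$ to $b\in[0,1]$. The sandwich condition of \citet{adgkk} asks for constants $C_i\ge c_i>0$ such that
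\begin{equation}\label{e:sandwich}
\frac{c_i}2\bigl(f_i(a)-f_i(b)\bigr)^2\le\ell(a,b)-\ell(b,b)\le\frac{C_i}2\bigl(f_i(a)-f_i(b)\bigr)^2
\end{equation}
for $i=1,2$ and all $a,b\in[0,1]$. Let $h^\star$ minimize $\cL$ over all measurable predictors, and put $\gamma_i(g,g')=\E\bigl(f_i(g(x))-f_i(g'(x))\bigr)^2$.

\begin{theorem}[{\citealp[Theorem 3.5]{adgkk}}]\label{t:fast}
Under \eqref{e:sandwich}, Theorem~\ref{t:main} holds with $(V_1,V_2,M)$ replaced by $(\Gamma_1,\Gamma_2,\Gamma_2)$, where
\[
\Gamma_i=\frac{4\beta}{c_i}+2\Bigl(\frac{C_i}{c_i}+1\Bigr)\gamma_i(\whs,h^\star).
\]
In particular, if $\whs=h^\star$, then $n=O\bigl(\bigl(\frac{k}{c_2\beta}+\frac1{c_1\beta}+k\bigr)\log\frac{|\cH|}{\delta}\bigr)$ examples suffice.
\end{theorem}

\subsection{The Multi-Class Case}

Now let $y\in\{0,\dots,c-1\}$, and allow hypotheses to have any output space. In the \emph{total} setting a bag reveals its average label, and the loss is assumed to have the form $f_1+yf_2$. Dividing $y$ by $c-1$ and multiplying $f_2$ by $c-1$ leaves $Q$ unchanged. Hence Theorem~\ref{t:main} holds with $V_2$ and $M$ multiplied by $(c-1)^2$.

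In the \emph{full histogram} setting a bag reveals the frequency of each class, and the loss is arbitrary. Identify $y$ with a standard basis vector of $\mathbb R^c$, so that $\alpha_j$ and $p$ are probability vectors. Let $v$ have coordinates $v_q(x)=\ell(h_1(x),q)-\ell(h_2(x),q)$. The statistic of \citet{adgkk} is now
\[
Q(h_1,h_2)=\ip{\hp}{\hv}+\MoM_{j\in S_3}\bigl[k\ip{\alpha_j-\hp}{\bar v_j-\hv}\bigr].
\]
Here $\hv$ and $\hp$ are coordinatewise medians of means over the feature vectors of $S_1$ and the proportions of $S_2$. We give them $r_1=\lceil8\log(c|\cH|^2/\delta)\rceil$ and $r_2=\lceil8\log(4c/\delta)\rceil$ groups, respectively. For the pair $(h,\whs)$, put $D_h^2=\E\|v\|_\infty^2$ and $\Sigma_h^2=\sum_q\Var v_q$.

\begin{theorem}\label{t:multi}
Suppose every $D_h$ is finite and $m\ge r_1$. Algorithm 1 achieves regret at most $\beta$ with probability at least $1-\delta$ from
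\[
n=O\left(\frac{(kr+cr_2)\max_hD_h^2}{\beta^2}+\frac{kr_1\max_h\Sigma_h}{\beta}\right)
\]
examples. If $D_h^2\le K\Reg(h)$ for all $h\in\cH$, the same holds with
\[
n=O\left(\frac{K(kr+cr_2)}{\beta}+kr_1\sqrt{\frac{cK}{\beta}}\right).
\]
\end{theorem}

The first bound is Theorem~C.2 of \citet{adgkk}. The second is a fast rate. It applies, for example, to the Brier score $\ell(a,y)=\|y-a\|^2/c$ on the simplex when $\whs=\E[y\mid x]$. In that case $v_q^2\le8\|h-\whs\|^2/c^2$ pointwise and $\Reg(h)=\E\|h-\whs\|^2/c$, so we may take $K=8/c$.

\section{Conclusions and Limitations}

The guarantees for the tournament follow from a second-moment bound for one vector per bag, together with the identity \eqref{e:affine}. Like the original theorems, ours are stated for finite classes and for bags formed independently of the data. We have not optimized the constants, and we do not determine the best dependence on the number of classes.

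\appendix

\section{Proofs for the Binary Case}

\subsection{Proof of Lemma \ref{l:bag}}\label{a:bag}

\begin{proof}
Let $a_i=y_i-p$ and $b_i=v(x_i)-\mu$. The pairs $(a_i,b_i)$ are independent and centered, with $|a_i|\le1$, $\E a_i^2\le\frac14$ and $\E b_i^2=\sigma_2^2$. Thus $A$ and $B$ are centered, $\Var A\le\frac14$ and $\Var B=\sigma_2^2$. Next,
\begin{equation}\label{e:split}
kAB=\sum_i a_ib_i+\sum_{i<l}(a_ib_l+a_lb_i).
\end{equation}
A diagonal term $a_ib_i$ has mean $\Cov(y,v)$ and second moment at most $\sigma_2^2$. A pair term $a_ib_l+a_lb_i$ has mean zero and second moment at most $4\,\E a_1^2\,\E b_1^2\le\sigma_2^2$.

These terms are uncorrelated. Two diagonal terms are independent. In any other case one of the two is a pair term with an index absent from the other, and averaging over the example with that index gives zero. There are $k(k+1)/2\le k^2$ terms, so $\E[AB]=\Cov(y,v)$ and $\Var(AB)\le\sigma_2^2$. The variances of the coordinates of $w$ therefore sum to at most $(1+1+\frac14)\sigma_2^2$.
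\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

\begin{lemma}\label{l:mom}
Let $w_1,\dots,w_N$ be independent random vectors with common mean $\theta$ and $\E\|w_j-\theta\|^2\le\tau^2$. For any number of groups $r\le N$, with probability at least $1-e^{-r/8}$,
\[
\bigl|\MoM_j\ip{\lambda}{w_j}-\ip{\lambda}{\theta}\bigr|\le\|\lambda\|\,\tau\sqrt{8r/N}
\qquad\text{for all vectors $\lambda$ simultaneously.}
\]
\end{lemma}

\begin{proof}
Each group has at least $N/(2r)$ elements, so its average $\bar w$ satisfies $\E\|\bar w-\theta\|^2\le2r\tau^2/N$. Call the group good if $\|\bar w-\theta\|\le\tau\sqrt{8r/N}$. By Markov's inequality this has probability at least $3/4$. By Hoeffding's inequality, more than half of the groups are good with probability at least $1-e^{-r/8}$. In that event, for every $\lambda$, more than half of the numbers $\ip{\lambda}{\bar w}$ lie within the stated distance of $\ip{\lambda}{\theta}$, and so does their median.
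\end{proof}

\begin{proposition}\label{p:dev}
Let $m\ge8r$, and put $\varepsilon=\sqrt{8r/m}$ and $\varepsilon_0=\sqrt{\log(8/\delta)/(2m)}$. With probability at least $1-\delta$, every $h\in\cH$ satisfies
\begin{equation}\label{e:dev}
|Q(h,\whs)-\Reg(h)|\le5\varepsilon\sigma_2+\frac{\varepsilon\sigma_1}{\sqrt k}+\frac{\varepsilon_0|\mu|}{\sqrt k},
\end{equation}
where $\sigma_1,\sigma_2,\mu$ belong to the pair $(h,\whs)$.
\end{proposition}

\begin{proof}
Note that $\varepsilon,\varepsilon_0\le1$. By Hoeffding's inequality, $|\hp-p|\le\varepsilon_0/\sqrt k$ except with probability $\delta/4$. For each $h\ne\whs$, apply Lemma~\ref{l:mom} to the $mk$ values of $u$ on $S_1$, to those of $v$, and to the $m$ vectors $w_j$ that Lemma~\ref{l:bag} attaches to the bags of $S_3$. The total failure probability is at most $\delta/4+3(|\cH|-1)\delta/|\cH|^2\le\delta$.

Suppose nothing fails, and fix $h\neq\whs$. Then $|\hu-\E u|\le\varepsilon\sigma_1/\sqrt k$, and we can write
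\[
\hp=p-s/\sqrt k,\qquad \hv=\mu-t\sigma_2/\sqrt k,\qquad |s|\le\varepsilon_0,\quad |t|\le\varepsilon .
\]
With $\lambda=(1,s,t)$, identities \eqref{e:reg} and \eqref{e:affine} give
\[
Q(h,\whs)-\Reg(h)=\bigl[\MoM_j\ip{\lambda}{w_j}-\Cov(y,v)\bigr]+st\sigma_2+\hp(\hv-\mu)+(\hu-\E u)+(\hp-p)\mu .
\]
Since $\ip{\lambda}{\E w_j}=\Cov(y,v)$, the bracket is at most $\sqrt3\cdot\frac32\sigma_2\varepsilon\le3\varepsilon\sigma_2$ in absolute value. The other four terms are bounded by $\varepsilon\sigma_2$, $\varepsilon\sigma_2$, $\varepsilon\sigma_1/\sqrt k$ and $\varepsilon_0|\mu|/\sqrt k$, in that order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Condition \eqref{e:size} gives $m\ge8r$. By the Cauchy--Schwarz inequality and \eqref{e:size}, the square of the right side of \eqref{e:dev} is at most
\[
\frac{3}{mk}\Bigl(200\,krV_2+8rV_1+\tfrac12M\log(8/\delta)\Bigr)\le\frac{\beta^2}4 .
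\]
In particular, with probability at least $1-\delta$,
\begin{equation}\label{e:enough}
|Q(h,\whs)-\Reg(h)|\le\tfrac12\max\{\beta,\Reg(h)\}\qquad\text{for all }h\in\cH.
\end{equation}
This implies $Q(h,\whs)\ge-\beta/2$ for all $h$, so $\whs$ survives, by antisymmetry of $Q$. If $\Reg(h)>\beta$, it implies $Q(h,\whs)\ge\Reg(h)/2>\beta/2$, so $h$ is eliminated.
\end{proof}

\subsection{Variable bag sizes}\label{a:sizes}

Consider $2m$ bags of fixed sizes $k_j$, with average $\widehat k$. As in \citet[Appendix B.3]{adgkk}, let $S_1=S_2$ hold the $m$ largest bags and $S_3$ the others. Let $k$ now denote the average size in $S_1$, so that $k_j\le k$ on $S_3$. Use $k_j$ in place of $k$ in the definitions of $Q$, $A_j$ and $B_j$, and multiply the last two coordinates of $w_j$ by $\sqrt{k_j/k}\le1$. Identity \eqref{e:affine} becomes
\[
k_j(\alpha_j-\hp)(\bar v_j-\hv)=\ip{(1,s,t)}{w_j}+(k_j/k)\,st\sigma_2 .
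\]
The last term still moves the median by at most $\varepsilon\sigma_2$, so the proof of Theorem~\ref{t:main} is unchanged. Since $n=2m\widehat k$ and $\widehat k\le k$, we obtain \eqref{e:bigo} with $\widehat k$ in place of $k$.

\subsection{Proof of Theorem \ref{t:fast}}

\begin{proof}
Let $\eta(x)=\E[y\mid x]$. For any predictor $g$, take $a=g(x)$ and $b=\eta(x)$ in \eqref{e:sandwich} and average over $x$. This shows that $\cL(\eta)\le\cL(\whs)<\infty$ and
\[
\frac{c_i}2\gamma_i(g,\eta)\le\cL(g)-\cL(\eta)\le\frac{C_i}2\gamma_i(g,\eta).
\]
Hence $\gamma_i(h^\star,\eta)=0$, and we may take $h^\star=\eta$. For $h\in\cH$ and $\rho=\max\{1,\Reg(h)/\beta\}$,
\[
\gamma_i(h,\whs)\le2\gamma_i(h,\eta)+2\gamma_i(\whs,\eta)
\le\frac4{c_i}\Bigl(\Reg(h)+\frac{C_i}2\gamma_i(\whs,\eta)\Bigr)+2\gamma_i(\whs,\eta)\le\rho\,\Gamma_i .
\]
So the pair $(h,\whs)$ has $\sigma_i^2\le\rho\Gamma_i$ and $\mu^2\le\rho\Gamma_2$. The calculation in the proof of Theorem~\ref{t:main} now bounds the right side of \eqref{e:dev} by $\sqrt\rho\,\beta/2\le\rho\beta/2$. This is \eqref{e:enough}.
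\end{proof}

\subsection{On the number of groups}\label{a:groups}

We check that no $r$ depending on $\delta$ alone can give \eqref{e:bigo}. Fix $\delta$ and $r$, and let $k=\beta=1$, $T=3m$ and $\ell(a,y)=Ta$. Let $x$ consist of $T^{2r+1}$ independent bits, each equal to $0$ with probability $T^{-2}$. Let $\cH$ consist of the coordinate functions and the constant $\whs=1-2/T$. Each coordinate has regret $2-1/T>\beta$, while $V_1\le1$ and $V_2=M=0$. Thus \eqref{e:bigo} asks for only $O(\log m)$ examples.

If a coordinate $h$ vanishes somewhere in each of the $r$ groups of $S_1$, then $Q(h,\whs)=\hu\le2-T/m=-1$, and $\whs$ is eliminated. This has probability at least $T^{-2r}$ for each coordinate, independently. The algorithm therefore fails with probability at least $1-e^{-T}$.

\section{Proof of Theorem \ref{t:multi}}

\begin{proof}
Put $\varepsilon=\sqrt{8r/m}$ and $\varepsilon_i=\sqrt{8r_i/m}$ for $i=1,2$, so that $\max\{\varepsilon,\varepsilon_2\}\le\varepsilon_1\le\varepsilon+\varepsilon_2$. Fix $h\ne\whs$, and write $D=D_h$ and $\Sigma=\Sigma_h$. Define $\mu,a_i,b_i,A,B$ as before. They are now vectors, with $\E\|A\|^2\le1$ and $\E\|B\|^2=\Sigma^2$.

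Use \eqref{e:split} with inner products. Since $\|a_i\|_1\le2$ and $\E\|b_i\|_\infty^2\le4D^2$, each term has second moment at most $64D^2$. The terms are again uncorrelated, so $\ip AB$ has mean $\Reg(h)-\ip p\mu$ and variance at most $64D^2$. Hence
\[
w=\bigl(\ip AB,\ \varepsilon_1B,\ \varepsilon_1\Sigma A\bigr)
\qquad\text{satisfies}\qquad
\E\|w-\E w\|^2\le64D^2+2\varepsilon_1^2\Sigma^2 .
\]
Apply Lemma~\ref{l:mom} to $w$ on $S_3$, to each $v_q$ on $S_1$, and to each coordinate $\alpha_q$ on $S_2$, whose variance is at most $p_q/k$. Summed over all $h$ and $q$, each of the three families fails with probability at most $\delta/4$. Outside these events,
\[
|\hp_q-p_q|\le\varepsilon_2\sqrt{p_q/k},\qquad|\hv_q-\mu_q|\le\varepsilon_1\sqrt{\Var(v_q)/k}.
\]
We may thus write $\hp=p-\varepsilon_1s/\sqrt k$ and $\hv=\mu-\varepsilon_1\Sigma t/\sqrt k$ with $\|s\|,\|t\|\le1$. Then
\[
k\ip{\alpha_j-\hp}{\bar v_j-\hv}=\ip{(1,s,t)}{w_j}+\varepsilon_1^2\Sigma\ip st ,
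\]
and the median of means of these numbers is within $O(\varepsilon D+\varepsilon_1^2\Sigma)$ of $\Reg(h)-\ip p\mu$. Also, since $\Var v_q\le D^2$, $|\mu_q|\le D$ and $\sum_q\sqrt{p_q}\le\sqrt c$,
\begin{align*}
|\ip\hp\hv-\ip p\mu|
&\le|\ip p{\hv-\mu}|+|\ip{\hp-p}\mu|+|\ip{\hp-p}{\hv-\mu}|\\
&\le\frac{(\varepsilon_1+\sqrt c\,\varepsilon_2)D}{\sqrt k}+\frac{\varepsilon_1^2\Sigma}k .
\end{align*}
Adding the two errors gives, for every $h$,
\[
|Q(h,\whs)-\Reg(h)|=O\left(D_h\sqrt{\frac{kr+cr_2}{mk}}+\frac{\Sigma_hr_1}m\right).
\]
The first sample size in the theorem makes this at most $\beta/2$. If $D_h^2\le K\Reg(h)$, then $\Sigma_h^2\le cK\Reg(h)$, and the second makes it at most $\frac12\sqrt{\beta\Reg(h)}$. In both cases \eqref{e:enough} holds, and we conclude as in Theorem~\ref{t:main}.
\end{proof}

\end{document}
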